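# Exact Subspace Clustering from Quantized and Corrupted Measurements: A Sharp Threshold at Three Measurements per Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The clustering guarantee of Wang, Wang and Xiong for quantized data assumes $p$ independent $d$-dimensional subspaces of $\mathbb R^m$, and hence $m\ge pd$. This paper determines how far that dimension requirement can be relaxed when every nonzero point must be labeled correctly under worst-case noise of small relative norm. If $m<3d$, no three subspaces can be clustered, for any finite quantizer and any positive noise level. Without quantization, $m=2d$ already accommodates infinitely many. If $m\ge(3+\epsilon)d$ and $m$ is large, there exist exponentially many subspaces that can be clustered from signs alone. They tolerate a constant relative noise level and a constant fraction of corrupted entries in every point, with constants depending only on $\epsilon$. The lower bound follows from the Borsuk–Ulam theorem. The construction turns a new strategy for coding with feedback into linear subspaces.**

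***Index Terms*—quantization, union of subspaces, subspace clustering, Borsuk–Ulam theorem, coding with feedback.**

## I. Introduction

Subspace clustering assigns each data point to one of several low-dimensional subspaces [3]. With exact measurements, the label of a nonzero point is determined as soon as the subspaces meet pairwise only at the origin. Infinitely many such subspaces of dimension $d$ fit in $\mathbb R^{2d}$, for example $\{(z,tz):z\in\mathbb R^d\}$ for $t\in\mathbb R$. Quantization changes this, because distant points can produce the same measurements.

Wang, Wang and Xiong [1] introduced the joint recovery and clustering of such data from quantized and corrupted entries. For $p$ subspaces of dimension $d$ in $\mathbb R^m$, they state a recovery error of $\mathcal O(\sqrt{d/m})$, under an assumption on the estimate and with a bounded number of corruptions per column. Their follow-up [2] compares this kind of bound with the information-theoretic limit. Less is known about clustering. Proposition 1 of [1] assumes that the estimate already groups the points correctly, and that its subspaces are independent. Independence forces $m\ge pd$.

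This paper asks how small $m$ can be if the quantized entries are to determine the label of every point. Under worst-case noise of small relative norm, the answer is $3d$ to first order.

- If $m<3d$, at most two subspaces can be clustered (Theorem 1).
- If $m\ge(3+\epsilon)d$ and $m$ is large, some family of $2^{\Omega(m)}$ subspaces can be clustered from signs, with constant relative noise and $\Omega(m)$ corruptions per point (Theorem 2).

Thus the requirement $m\ge pd$ is optimal for $p=3$. For every larger $p$, up to exponentially many, it can be lowered to $(3+\epsilon)d$ but not below $3d$. The subspaces of Theorem 2 are specially constructed, and the constants are very small. The threshold concerns zero error, and its consequences for Gaussian noise are stated separately in Corollary 1.

Section II sets up the problem and reviews earlier work. Section III states the two theorems and proves the lower bound. Section IV gives the construction. Section V gives bounds at finite length, and Section VI concludes. Routine lemmas are proved in the Appendix.

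## II. Problem Formulation and Related Work

### A. Mathematical model

Write $x(a)$ for the $a$th entry of a vector, $\|x\|$ for its Euclidean norm, and $\|x\|_0$ for its number of nonzero entries. A quantizer has boundaries $-\infty=\omega_0<\omega_1<\dots<\omega_K=\infty$ and sets $\mathcal Q(t)=l$ when $\omega_{l-1}<t\le\omega_l$. It acts entrywise.

Let $S_1,\dots,S_p\subset\mathbb R^m$ be subspaces of dimension $d\ge1$. A *measurement from $S_k$* is a vector
$$y=\mathcal Q(x+h+w),\qquad x\in S_k\setminus\{0\},\quad \|h\|_0\le s,\quad \|w\|\le\nu\|x\|, \tag{1}$$
where $\|x\|_\infty\le\alpha_1$ and $\|h\|_\infty\le\alpha_2$ for fixed $\alpha_1,\alpha_2>0$. Here $h$ is the corruption and $w$ is the noise. This is one column of the model in [1], with two changes. Corruptions are counted per column, and the noise is arbitrary subject to a norm bound, as in the deterministic model of [4].

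**Definition 1.** *The subspaces are **$(\nu,s)$-clusterable** if no vector is a measurement from two of them.*

If this fails, some column can be moved from one cluster to another without changing the observed matrix. No method can then be correct on all data sets, even if it knows the subspaces. If it holds, a method that knows the subspaces can label every column. We study the following problem.

**(P)** *For which $m,d,p,s$ do $(\nu,s)$-clusterable subspaces exist for some $\nu>0$?*

The problem reduces to a condition on signs.

**Definition 2.** *Subspaces $S,S'$ are **$t$-separated** if all nonzero $x\in S$, $x'\in S'$ satisfy $x(a)x'(a)<0$ for at least $t$ indices $a$. They have **margin** $\gamma$ if, whenever $\|x\|=\|x'\|=\sqrt m$, at least $t$ of these indices also satisfy $|x(a)|,|x'(a)|\ge\gamma$.*

**Lemma 1.**

1. *For any quantizer and any $\nu>0$, $(\nu,s)$-clusterable subspaces are pairwise $(2s+1)$-separated.*
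2. *Suppose that $0$ is a quantization boundary and that $S,S'$ are $t$-separated with margin $\gamma$. Then a measurement from $S$ and one from $S'$ differ in at least $t-2s-2\nu^2m/\gamma^2$ entries.*
3. *If $S,S'$ are $t$-separated for an integer $t\ge1$, they have a positive margin and remain $t$-separated under small perturbations.*

Let $P(m,d,s)$ be the largest number of pairwise $(2s+1)$-separated $d$-dimensional subspaces of $\mathbb R^m$. When $0$ is a boundary, Lemma 1 shows that the answer to (P) is positive exactly when $p\le P(m,d,s)$.

### B. Applications of the problem

**Limits on quantized data.** Images and sensor readings are quantized entry by entry in the applications of [1]. An upper bound on $P$ applies to all subspaces, so it limits every guarantee that covers all points in (1).

**Measurement design.** Let $U_1,\dots,U_p$ be any independent $d$-dimensional subspaces of a larger space. Their sum is direct, so a single linear map can send each $U_k$ isomorphically onto any prescribed $S_k$. Among maps that are injective on each $U_k$, the least number of sign measurements that identifies every label is therefore the least $m$ with $P(m,d,s)\ge p$. For $p\ge3$, our theorems place this number between $3d+2s$ and $(3+\epsilon)d+\mathcal O_\epsilon(s+\log p)$.

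### C. Related work

Ref. [5] counts the unquantized measurements needed to classify Gaussian signals on subspaces as the noise vanishes. Random hyperplane tessellations [6] separate subspaces at constant angles with $\mathcal O(d+\log p)$ signs, but leave the constant unspecified. Lower bounds for one-bit sensing, such as those in [7], count orthants. This count alone does not exclude exponentially many subspaces at any ratio $d/m<1/2$. Ref. [8] treats dithered one-bit clustering of two-component mixtures. We have not found an earlier study of $P(m,d,s)$.

Several of our tools come from elsewhere. The matrices in Lemma 2 realize the oriented matroids of Lawrence and Weinberg [9], and that lemma is a variant of the description of their sign patterns by "travels" [10]. Berlekamp [11] showed that feedback raises the correctable fraction of binary errors from $1/4$ to $1/3$; see also [12], [13]. The strategies in [12], [13] rank the competing messages by their error counts. We need a strategy in which each message uses only its own count. Ours combines the square waves of Bukh and Ma [14] with two threshold zones. The Borsuk–Ulam theorem has been applied to sign patterns in other settings, such as sign-rank [17].

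## III. The Threshold for Exact Clustering

**Theorem 1.** *Let $S_1,\dots,S_p\subset\mathbb R^m$ have dimension $d$ and be pairwise $(2s+1)$-separated. This holds in particular if they are $(\nu,s)$-clusterable for some quantizer and some $\nu>0$. Then*
$$m\ge 2d+4s\ \text{ if }p\ge2,\qquad\qquad m\ge3d+2s\ \text{ if }p\ge3. \tag{2}$$

*Proof:* Choose disjoint index sets $I,I'$, each of size at most $d-1$, with $|I\cup I'|=\min(m,2d-2)$. Some nonzero $x\in S_1$ vanishes on $I$, and some nonzero $x'\in S_2$ vanishes on $I'$. Separation applied to $(x,x')$ and to $(x,-x')$ gives $4s+2$ indices with $x(a)x'(a)\ne0$. They all lie outside $I\cup I'$, so $4s+2\le m-2d+2$. This proves the first bound.

For the second, delete $2s$ coordinates. The images of the subspaces still have dimension $d$ and are pairwise $1$-separated. It therefore suffices to treat $s=0$.

Let $\gamma>0$ be a margin for all pairs among $S_1,S_2,S_3$. Define $\phi:\mathbb R^m\to\mathbb R^m$ by
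$$\phi(x)(a)=\max\Big\{-\|x\|,\ \min\big\{\|x\|,\ \sqrt m\,x(a)/\gamma\big\}\Big\}. \tag{3}$$
This map is continuous and odd, and it vanishes only at $0$. Let $x,x'$ be nonzero vectors from two different subspaces. The margin condition for $(x,-x')$ gives an index at which $x$ and $x'$ have the same sign and both are clipped in (3). At that index,
$$|\phi(x)(a)+\phi(x')(a)|=\|x\|+\|x'\|. \tag{4}$$

Suppose that $m<3d$. By the Borsuk–Ulam theorem [18], every continuous odd map from the unit sphere of $\mathbb R^{3d}$ to $\mathbb R^m$ has a zero. Hence some nonzero triple $(x_1,x_2,x_3)\in S_1\times S_2\times S_3$ satisfies
$$\phi(x_1)+\phi(x_2)+\phi(x_3)=0 .$$
Relabel so that $\|x_1\|\ge\|x_2\|\ge\|x_3\|$. Then $x_2\ne0$, since otherwise $\phi(x_1)=0$ and the triple would vanish. Applying (4) to $x_1,x_2$ gives
$$\|x_1\|+\|x_2\|=|\phi(x_3)(a)|\le\|x_3\|,$$
which is impossible. ■

The constant $3$ cannot be increased, even for exponentially many subspaces.

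**Theorem 2.** *For every $\epsilon\in(0,1/3)$ there are $c\in(0,1)$ and $m_0$ with the following property. If $m\ge m_0$ and $1\le d\le(1/3-\epsilon)m$, then $\mathbb R^m$ contains at least $2^{cm}$ subspaces of dimension $d$ that are pairwise $cm$-separated with margin $c$.*

*Consequently, if $0$ is a quantization boundary, they are $(\nu,s)$-clusterable for $\nu\le c^2/3$ and $s\le cm/8$. Measurements from different subspaces then differ in at least $cm/2$ entries.*

The proof is in Section IV. We first translate both theorems to the Gaussian noise used in [1]. Call a $d$-dimensional subspace *generic* if none of its nonzero vectors has $d$ zero entries.

**Corollary 1.** *Let $K=2$, $\omega_1=0$ and $w\sim\mathcal N(0,\sigma^2I)$, and rescale the points so that $\|x\|=\sqrt m$.*

1. *For the subspaces of Theorem 2 and $\sigma\le c^2/6$, some rule labels each point correctly with probability at least $1-\exp(-m/2)$, despite $cm/8$ arbitrary corruptions.*
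2. *Fix any three subspaces with $m<3d$, and allow no corruptions. For every $\sigma>0$, every rule errs on some point with probability at least $2^{-m-1}$. If the subspaces are generic, the worst-case error is at least $1/2-o(1)$ as $\sigma\to0$.*

*Proof:* We have $\|w\|\le2\sigma\sqrt m$ except with probability $\exp(-m/2)$. The first part then follows from Theorem 2.

For the second, Theorem 1 gives nonzero $x,x'$ from different subspaces in a common closed orthant. Each produces the sign vector of that orthant with probability at least $2^{-m}$, and a rule cannot give it both labels. In a generic subspace, any $d$ coordinates can be prescribed freely, and a nonzero vector has at most $d-1$ zeros. So $x$ and $x'$ can be moved, within their subspaces, into the open orthant. Both then produce its sign vector with probability tending to one. ■

We draw four conclusions.

**(1) A sharp threshold.** As $m/d$ crosses $3$, the number of clusterable subspaces passes from at most two to exponentially many. Without quantization the corresponding ratio is $2$.

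**(2) Independence and corruption.** For well-chosen subspaces, the dimension $pd$ in [1] can be replaced by $(3+\epsilon)d$. Exact labels then survive a linear number of corruptions per column. By (2), no family survives $m/4$ of them.

**(3) Unknown subspaces.** In the setting of Theorem 2, link two columns when their measurements differ in fewer than $cm/2$ entries. This uses no knowledge of the subspaces and never links different clusters, so the graph has the subspace-preserving property of [1], [3]. Whether each cluster is connected depends on the sample.

**(4) Scope.** For $K=2$ and $\omega_1=0$, the size of a point is irrelevant. For other quantizers, Lemma 1 uses weak points, which see only a boundary at zero. It does not cover finely quantized points of prescribed norm.

Genericity is also needed for the value $1/2$ in Corollary 1. Let $d\le(1/2-\epsilon)m$. The two subspaces in the proof of Proposition 1(a) below give at most $d-1$ and at least $m-d$ sign changes as $\sigma\to0$. A third subspace supported on the even coordinates gives close to $m/2$, because the noise makes the other signs fair coins. The error floor is then positive but exponentially small in $m$.

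## IV. Construction of Separated Subspaces

### A. From predictors to subspaces

A *predictor* is a function $\pi:\mathbb Z_{\ge0}^2\to\{\pm1\}$. It reads a word $r\in\{\pm1\}^n$ from left to right. After $g$ correct and $i$ wrong guesses, it guesses that the next letter is $\pi(g,i)$. Let $M_\pi(r)$ be its total number of mistakes.

Index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$. A sign vector $\chi\in\{\pm1\}^{n+1}$ is *compatible* with $x$ if $\chi(a)x(a)\ge0$ for all $a$. Its word of sign changes is $\partial\chi$, where $\partial\chi(a)=\chi(a-1)\chi(a)$ for $1\le a\le n$.

With $\tau=2(n+1)^2$, define vectors $f_0^\pi,\dots,f_n^\pi$ by
$$f_i^\pi(a)=\psi_i(a)\,\tau^{ia},\qquad \psi_i(a)=\prod_{t=i+1}^{a}\pi(t-1-i,\,i), \tag{5}$$
where an empty product equals $1$.

**Lemma 2.** *Let $0\le u\le n$ and $x=\sum_{i=0}^u\zeta_if_i^\pi$ with $\zeta\ne0$. Every $\chi$ compatible with $x$ satisfies $M_\pi(\partial\chi)\le u$.*

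*Proof:* Suppose otherwise. Let $a_1<\dots<a_{u+1}$ be the steps of the first $u+1$ mistakes, and put $a_0=0$. At a step $t$ with $a_i<t\le a_{i+1}$, the guess is $\psi_i(t-1)\psi_i(t)$. Among these steps, only the last is a mistake. Multiplying over them gives
$$\chi(a_{i+1})\psi_i(a_{i+1})=-\chi(a_i)\psi_i(a_i),\qquad 0\le i\le u. \tag{6}$$

Set $\rho_0=1$ and $\rho_{j+1}=\rho_j\tau^{-j(a_{j+1}-a_j)}$. Define
$$H_{ji}=\rho_j\,\chi(a_j)f_i^\pi(a_j),\qquad 0\le j\le u+1,\quad 0\le i\le u.$$
Compatibility gives $H\zeta\ge0$ entrywise. Also,
$$|H_{j+1,i}|/|H_{ji}|=\tau^{(i-j)(a_{j+1}-a_j)}.$$
Divide column $i$ by $H_{ii}$. By this identity and (6), the column has $1$ in row $i$, has $-1$ in row $i+1$, and has entries of magnitude at most $1/\tau$ elsewhere.

Write the rescaled matrix as $H_0+H_1$, where $H_0$ holds the entries $\pm1$. Then $(H_0+H_1)\xi\ge0$ for some $\xi$ with $\|\xi\|_\infty=1$. The entries of $H_0\xi$ sum to zero, and their partial sums are $\xi_0,\dots,\xi_u$. Some $\xi_i$ equals $\pm1$, so some set of at most $u+1$ entries sums to $-1$. One entry is therefore at most $-1/(u+1)$. But $\|H_1\xi\|_\infty\le(u+1)/\tau<1/(u+1)$, a contradiction. ■

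Thus predictors that cannot both do well on one word give separated subspaces. Existing codes fall short of the ratio $1/3$.

- Predictors depending only on $g+i$ are ordinary codewords. The Plotkin bound [19] stops them at $d/m=1/4$.
- Predictors depending only on $g$ are codewords for insertions and deletions. A correctable fraction $\mu$ gives $d/m\approx\mu/(1+\mu)$. The codes of [15] reach $1-1/\sqrt2\approx0.293$, and by [16] no such codes of positive rate approach $1/3$.

### B. Predictors with a large total number of mistakes

The concatenation in Section IV-C needs a bound on the *sum* of the mistakes of two predictors, however unequally they are shared. Square waves of different periods control only a weighted sum. Two outer zones correct the weighting.

Fix an integer $q\ge2$ and $\delta\in(0,1/2)$. For $1\le k\le q$, set
$$\lambda=\lceil24\cdot8^q/\delta\rceil,\qquad n=\lambda^{q+1},\qquad T_k=\lambda^k,\qquad W_k=\delta n/8^k. \tag{7}$$
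Faster square waves thus receive wider middle zones.

---

**Algorithm 1** The predictor $\pi_k$

**Input:** the numbers $g$ of correct and $i$ of wrong guesses so far.

1. Set $G=\lfloor g/T_k\rfloor$ and $J=T_k\big(G-2\lfloor i/T_k\rfloor\big)$.
2. If $J>W_k$, return $+1$.
3. If $J<-W_k$, return $-1$.
4. Otherwise (the *middle zone*), return $(-1)^G$.

---

**Lemma 3.** *For all $k\ne l$ and all $r\in\{\pm1\}^n$,*
$$M_{\pi_k}(r)+M_{\pi_l}(r)>(2/3-\delta)(n+1).$$

*Proof:* Assume $k<l$, and put $W=W_k$ and $\Delta=n/\lambda$. Then
$$W\ge24\Delta,\qquad W_l\le W/8,\qquad T_k,T_l\le\Delta.$$
Give each predictor the score $j=g-2i$. It rises by $1$ on a correct guess and falls by $2$ on a mistake. The quantity $J$ in Algorithm 1 satisfies $|J-j|\le2\Delta$. Let $V=j_k+2j_l$.

*Step 1: If $|V|\le W/2$ and the two guesses agree, then $\pi_k$ is in its middle zone.*

Suppose that $J_k>W$. Then $j_k>W-2\Delta$, so $j_l<-W/4+\Delta$. Hence $J_l<-W/4+3\Delta\le-W_l$, and the guesses are $+1$ and $-1$. The case $J_k<-W$ is symmetric.

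*Step 2: $V\le W/2$ at all times.*

Otherwise, let $a_1$ be the first time at which $V>W/2$. Let $a_0$ be the last earlier time at which $V\le0$. Since $V$ rises by at most $3$ per step, $|V|\le W/2$ at times $a_0,\dots,a_1-1$. So Step 1 applies to each of the steps $a_0+1,\dots,a_1$.

The guess of $\pi_l$ depends only on $\lfloor g/T_l\rfloor$ and $\lfloor i/T_l\rfloor$. These are nondecreasing, with sum at most $n/T_l$. The steps therefore split into at most $2n/T_l$ runs on which this guess is constant.

Consider a run of length $\ell$ in which $\pi_k$ and $\pi_l$ are correct $g_1$ and $g_2$ times. Whenever both are correct, Step 1 shows that the square wave of $\pi_k$ equals the constant guess of $\pi_l$. Lemma 4 in the Appendix then gives $g_1+2g_2\le2\ell+T_k$. The increase of $V$ over the run is
$$(3g_1-2\ell)+2(3g_2-2\ell)\le3T_k.$$
Summing over the runs, $V$ increases by at most $6nT_k/T_l\le6\Delta\le W/4$. This contradicts the choice of $a_0$ and $a_1$.

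*Step 3: At time $n$, $j_k+j_l\le5W/4$.*

Let $a_2$ be the last time at which $j_k\le2W$. At that time, Step 2 gives
$$j_k+j_l=(j_k+V)/2\le5W/4.$$
If $a_2<n$, then $j_k>2W-1$ at all times from $a_2$ on. By Step 2, $j_l<-3W/4+1/2$ at those times. Hence $J_k>W$ and $J_l<-W_l$, so the guesses are opposite. Each remaining step then lowers $j_k+j_l$ by one.

Finally, $j=n-3M_\pi(r)$ at time $n$. The two predictors therefore make at least $(2n-\delta n)/3$ mistakes in total. Since $\delta n\ge1$, this exceeds $(2/3-\delta)(n+1)$. ■

### C. Concatenation

We now repeat this fixed-size construction over many blocks. An outer code selects the predictor in each block. An outer subspace limits the total number of mistakes that a vector can afford. The outer code is the usual device of code concatenation [19].

*Proof of Theorem 2:* Put $\delta=\epsilon/5$ and $q=\lceil2/\delta\rceil$, and take the predictors of Lemma 3. Write
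$$b=n+1,\qquad D=(2/3-\delta)b,\qquad f_i^k=f_i^{\pi_k},\qquad F=\max_{k,i,a}|f_i^k(a)|.$$
These depend only on $\epsilon$. Let $B=\lfloor m/b\rfloor$ and $m'=Bb$. For large $m$ we have $d\le(1/3-4\delta)m'$.

*The inner blocks.* Let $k\ne l$, let $u,v\ge0$ be integers with $u+v\le D$, and consider
$$\xi=\sum_{i=0}^u\zeta_if_i^k,\qquad \xi'=\sum_{i=0}^v\zeta'_if_i^l,\qquad\zeta,\zeta'\ne0.$$
If $\xi$ and $\xi'$ had no coordinate with strictly opposite signs, some $\chi$ would be compatible with both. By Lemma 2, the two predictors would make at most $u+v\le D$ mistakes on $\partial\chi$, contrary to Lemma 3. By compactness, there is $\kappa>0$, depending only on $\epsilon$, such that some index $a$ always satisfies
$$\xi(a)\xi'(a)<0,\qquad|\xi(a)|\ge\kappa\|\zeta\|_\infty,\qquad|\xi'(a)|\ge\kappa\|\zeta'\|_\infty. \tag{8}$$

*The outer code.* By Hoeffding's inequality, a uniform word in $\{1,\dots,q\}^B$ agrees with a fixed word in more than $2B/q$ places with probability at most $\exp(-2B/q^2)$. Greedy selection gives a code $\mathcal C$ of at least $\exp(2B/q^2)$ words, any two of which agree in at most $\delta B$ places.

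*The outer subspace.* Lemma 5 in the Appendix gives $\theta>0$, depending only on $\delta$, and a $d$-dimensional subspace $Z\subset\mathbb R^{m'}$. Every $z\in Z$ with $\|z\|=\sqrt{m'}$ has fewer than $d+\delta m'$ entries of magnitude at most $\theta$. Split $z$ into blocks $z_1,\dots,z_B\in\mathbb R^b$.

*The subspaces.* Set
$$\eta=\min\Big\{1,\ \frac{\kappa\theta}{2Fb\sqrt{b/\delta}}\Big\},\qquad A_k=\big[f_0^k,\ \eta f_1^k,\ \dots,\ \eta^nf_n^k\big].$$
For $\mathbf k=(k_1,\dots,k_B)\in\mathcal C$, define
$$S_{\mathbf k}=\big\{(A_{k_1}z_1,\dots,A_{k_B}z_B):z\in Z\big\}, \tag{9}$$
padded with zeros to length $m$.

*Separation.* Take distinct $\mathbf k,\mathbf l\in\mathcal C$ and $z,z'\in Z$ of norm $\sqrt{m'}$. Let $x\in S_{\mathbf k}$ and $x'\in S_{\mathbf l}$ be their images. Let $u_\beta$ be the length of the longest initial segment of $z_\beta$ whose entries have magnitude at most $\theta$. Define $v_\beta$ in the same way from $z'_\beta$. Call block $\beta$ *good* if
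$$k_\beta\ne l_\beta,\qquad\|z_\beta\|^2\le b/\delta,\qquad\|z'_\beta\|^2\le b/\delta,\qquad u_\beta+v_\beta\le D.$$
Each of the first three conditions fails for at most $\delta B$ blocks. Since $\sum_\beta(u_\beta+v_\beta)\le2(d+\delta m')$, the fourth fails for at most
$$\frac{2(d+\delta m')}{D}\le\frac{2/3-6\delta}{2/3-\delta}\,B\le(1-7\delta)B$$
blocks. So at least $4\delta B$ blocks are good.

In a good block, put $u=u_\beta$ and $k=k_\beta$, and write
$$A_kz_\beta=\sum_{i\le u}\eta^iz_\beta(i)f_i^k+\sum_{i>u}\eta^iz_\beta(i)f_i^k.$$
We have $|z_\beta(u)|>\theta$, so the coefficient vector of the first sum has maximum norm at least $\eta^u\theta$. Every entry of the second sum has magnitude at most
$$\eta^{u+1}Fb\sqrt{b/\delta}\le\kappa\eta^u\theta/2.$$
The same statements hold for $z'_\beta$, with $v_\beta$ in place of $u$. Apply (8) to the two first sums. It gives an index in this block at which $x$ and $x'$ have opposite signs and magnitudes at least $\kappa\theta\eta^n/2$.

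In particular $x\ne0$, so each $S_{\mathbf k}$ has dimension $d$. Also $\|x\|,\|x'\|\le bF\sqrt m$. The subspaces are therefore $4\delta B$-separated with margin $\gamma=\kappa\theta\eta^n/(2bF)$. For large $m$ we have $B\ge m/(2b)$, and we may take
$$c=\min\{2\delta/b,\ \gamma,\ 1/(bq^2)\}.$$
The last two assertions of the theorem follow from Lemma 1, because $cm-cm/4-2c^2m/9>cm/2$. ■

## V. Bounds at Finite Length

Lemma 2 also gives exact values and explicit corruption levels. Let $A(n,t)$ be the largest size of a binary code with length $n$ and minimum distance at least $t$.

**Proposition 1.**

*(a) $P(m,d,s)\ge2$ if and only if $m\ge2d+4s$.*

*(b) For $m\ge2d$,*
$$A(m-1,2d-1)\le P(m,d,0)\le\frac{2^{m-1}}{\sum_{i=0}^{d-1}\binom{m-1}{i}}. \tag{10}$$
*In particular, $P(m,d,0)=\Theta(2^m/m^{d-1})$ for fixed $d$.*

*(c) $P(m,d,0)\ge3$ if and only if $m\ge3d$, and then $P(m,d,0)\ge4$.*

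*(d) Let $m,p\ge2$ and $\lambda=\lfloor(m-1)^{1/(p-1)}\rfloor$. If $(1-2/\lambda)(m-1)\ge3d+8s$, then $P(m,d,s)\ge p$.*

*Proof:* The necessary conditions in (a) and (c) are Theorem 1. For the constructions, let $n=m-1$ and associate with $\pi$ the span of $f_0^\pi,\dots,f_{d-1}^\pi$. It has dimension $d$: otherwise Lemma 2 would apply to $x=0$ and every $\chi$, although some word forces $n\ge d$ mistakes.

Suppose that the spans of $\pi$ and $\pi'$ are not $(2s+1)$-separated. Then two nonzero vectors, one from each span, have compatible sign vectors that differ in at most $2s$ places. By Lemma 2 there are words $r,r'$ with
$$M_\pi(r)\le d-1,\qquad M_{\pi'}(r')\le d-1,\qquad\|r-r'\|_0\le4s. \tag{11}$$

(a) For the constant predictors $+1$ and $-1$, (11) forces $n\le2(d-1)+4s$. This fails when $m\ge2d+4s$.

(b) Assign to a codeword the predictor that guesses its letters in order. Its number of mistakes is the Hamming distance to that codeword. So (11) with $s=0$ contradicts minimum distance $2d-1$.

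For the upper bound, Lemma 1 allows us to perturb the subspaces to generic ones. Each then meets exactly $2\sum_{i<d}\binom{m-1}{i}$ open orthants [20], and no orthant is met twice. Shortened BCH codes give $A(n,2d-1)\ge2^n/(2n)^{d-1}$ [19], which proves the order of growth.

(c) Repeat each of the words $000,011,101,110$ exactly $d$ times, and delete one coordinate. This shows that $A(3d-1,2d-1)\ge4$. Now apply (b).

(d) Use $\pi_k(g,i)=(-1)^{\lfloor g/T_k\rfloor}$ with $T_k=\lambda^{k-1}$, for $1\le k\le p$. Suppose that (11) holds for some $k<l$. Split the steps into at most $2n/T_l$ runs on which the guess of $\pi_l$ is constant. If both predictors are correct at a step where $r$ and $r'$ agree, their guesses agree. Summing Lemma 4 over the runs gives
$$3(n-d+1)\le2n+2n/\lambda+8s,$$
contrary to the hypothesis. ■

The bounds in (10) coincide when the code is perfect. For example, the Golay code gives $P(24,4,0)=4096$. For fixed $p\ge3$ and large $d$, part (d) and Theorem 1 place the least feasible $m$ between $3d+2s$ and $(1+o(1))(3d+8s)$.

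## VI. Conclusion and Discussions

Labeling every point of three or more subspaces from quantized entries, under small worst-case noise, requires three measurements per dimension. For suitably constructed subspaces, any larger ratio suffices for exponentially many of them, with constant relative noise and linearly many corruptions. This fixes, to first order, how far the dimension requirement in the clustering guarantee of [1] can be lowered under this criterion.

We have not determined the exponential growth rate of $P(m,d,0)$ for $0<d/m<1/3$, or the exact cost of corruptions when $p\ge3$. The threshold for randomly drawn subspaces is also not addressed.

## Appendix

### A. Proof of Lemma 1

1) Suppose that nonzero $x,x'$ from different subspaces have opposite signs at no more than $2s$ indices. Split these indices into two sets of size at most $s$. Let $h$ cancel $x$ on the first set, and let $h'$ cancel $x'$ on the second. Then some sign vector $\chi$ is compatible with both $x+h$ and $x'+h'$. Take
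$$w=\nu\|x\|\chi/\sqrt m,\qquad w'=\nu\|x'\|\chi/\sqrt m.$$
Both $x+h+w$ and $x'+h'+w'$ have the strict signs $\chi$. Scale all vectors down until the amplitude bounds hold and every entry is smaller in magnitude than every nonzero boundary. The two measurements then coincide.

2) At most $\nu^2m/\gamma^2$ entries of $w$ have magnitude at least $\gamma\|x\|/\sqrt m$, and the same holds for $w'$. Remove these indices, and the at most $2s$ corrupted ones, from the $t$ indices in Definition 2. At each remaining index the quantizer inputs have strictly opposite signs, so the outputs differ.

3) The $t$th largest of the numbers $-x(a)x'(a)$ is continuous in $(x,x')$. It is positive on the compact set of pairs of norm $\sqrt m$ in $S\times S'$. Hence it is bounded below by a positive constant on that set and on a neighborhood of it. Since all entries have magnitude at most $\sqrt m$, both claims follow. ■

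### B. Lemmas used in Sections IV and V

**Lemma 4.** *In $\ell$ consecutive steps, let two predictors be correct $g_1$ and $g_2$ times. Let $g$ be the running count of correct guesses of the first, and let $T\ge1$ be an integer. Suppose that $(-1)^{\lfloor g/T\rfloor}$ takes one fixed value at all but $\varrho$ of the steps where both are correct. Then*
$$g_1+2g_2\le2\ell+T+2\varrho.$$

*Proof:* At the steps where the first predictor is correct, $g$ takes $g_1$ consecutive values. The sum of $(-1)^{\lfloor g/T\rfloor}$ over any interval has magnitude at most $T$. So at most $(g_1+T)/2$ of these values give the fixed sign. Both predictors are thus correct at no more than $(g_1+T)/2+\varrho$ steps, and
$$g_1+g_2\le\ell+(g_1+T)/2+\varrho.\qquad■$$

The next lemma is a standard property of Gaussian frames; compare [21].

**Lemma 5.** *Let $\delta\in(0,1)$, $m\ge2$, $1\le d\le(1-\delta)m$ and $\theta=(\sqrt\delta/120)^{1/\delta}$. There is a $d$-dimensional subspace $Z\subset\mathbb R^m$ in which every vector of norm $\sqrt m$ has fewer than $d+\delta m$ entries of magnitude at most $\theta$.*

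*Proof:* Let $\Gamma\in\mathbb R^{m\times d}$ have independent standard Gaussian entries, and let $t=\lceil d+\delta m\rceil\le m$. The operator norm of $\Gamma$ is at most $3\sqrt m$, except with probability $\exp(-m/2)$ [22]. Take a $\theta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\theta)^d$ points.

A standard Gaussian vector in $\mathbb R^t$ has norm at most $R$ with probability at most $(\mathrm eR^2/t)^{t/2}$. This follows by multiplying the volume of the ball by the maximum of the density. Take a union bound over net points $u'$ and index sets $I$ of size $t$. The probability that $\|(\Gamma u')_I\|\le6\theta\sqrt m$ for some pair is at most
$$2^m(3/\theta)^d(10\theta/\sqrt\delta)^t\le(60/\sqrt\delta)^m\theta^{\delta m}=2^{-m}.$$

Since $\exp(-m/2)+2^{-m}<1$, some $\Gamma$ avoids both events. For every unit $u$, the vector $\Gamma u$ then has fewer than $t$ entries of magnitude at most $3\theta$. Otherwise the nearest net point would violate the bound above. In particular, $\Gamma$ is injective. Since $\|\Gamma u\|\le3\sqrt m$, its range has the required property. ■
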